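# The Hot Stove Effect in Fund Redemptions: Sharp Thresholds for Learning and Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Anand, Kazinnik, Leonello and Panetti (2026) prove that Q-learning investors exposed to default risk end up redeeming forever when the learning rate is constant and exploration decays geometrically. We locate the boundary of this hot stove effect. We study ε-greedy investors who face a fixed fundamental and a common default shock. Exploration vanishes, and the learning rate varies slowly and is at least of order $1/\log t$. At exactly that order we assume that the redemption value is known. Apart from knife-edge cases, the long-run outcome is decided by the smallest of three explicit numbers: a collapse barrier, a recovery barrier, and a constant measuring the decay of the learning rate. In the first case investors almost surely redeem at a share of dates tending to one. In the second they almost surely stay at such a share of dates. In the third both outcomes have positive probability. The recovery barrier depends on the payoffs of coalitions of stayers. In a large fund, no vanishing exploration schedule in our class brings it below the collapse barrier when redeeming is a strict equilibrium.

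**Keywords:** financial stability; Q-learning; hot stove effect; coordination games; large deviations.

**JEL classifications:** G01, G23, C72, C73, D83.

## I. Introduction

An algorithm that learns only from its own payoffs stops collecting evidence about an action once it abandons it. In a mutual fund this can turn a spell of bad luck into a lasting run. Anand, Kazinnik, Leonello and Panetti (2026), henceforth AKLP, make the point in their Proposition 2: with any default risk at all, Q-learning investors almost surely redeem forever from some date on.

Their proof uses two features of the algorithm. The learning rate is constant, so a fixed number of defaults overturns any amount of good experience. Exploration is summable, so it eventually stops and the mistake is never revisited. A designer can remove both features. This paper asks how far the design must change before the run disappears.

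Let $\alpha_t$ be the learning rate and $\varepsilon_t\to0$ the exploration rate. We take $\alpha_t$ to be nonincreasing and slowly varying, and we assume that the limits

$$c=\lim_{t\to\infty}\alpha_t\log t\in(0,\infty],\qquad \kappa=\lim_{t\to\infty}\alpha_t\log(1/\varepsilon_t)\in[0,\infty] \tag{1}$$

exist. When $c<\infty$ we also assume that investors start with the correct value of redeeming. The AKLP design is a special case of $c=\kappa=\infty$. We obtain three results.

First, we characterize the long-run outcome, leaving out only knife-edge cases. We compute a collapse barrier $I$ and a recovery barrier $\Gamma(\kappa)$. If $I$ is the smallest of $I$, $\Gamma(\kappa)$ and $c$, the share of dates at which everyone redeems tends to one almost surely. If $\Gamma(\kappa)$ is the smallest, the same is true of staying. If $c$ is the smallest, both outcomes have positive probability. The hot stove effect therefore needs neither a constant learning rate nor summable exploration, and our condition for it is sharp.

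Second, we show that the same barriers govern small constant parameters $(\alpha,\varepsilon)$. Where staying is efficient, and again away from knife-edge cases, a collapse takes $e^{(I+o(1))/\alpha}$ dates and a recovery takes $e^{(\Gamma(\kappa)+o(1))/\alpha}$ dates.

Third, we determine how much exploration cures the bias. If $c>I$ and the fund is large, no schedule in our class prevents the run at a fundamental where redeeming is a strict equilibrium.

The main difficulty lies in the recovery. During a run, an investor who experiments stays alone and so samples the worst payoff from staying. Recovery may require several investors to become overoptimistic separately and then to form a coalition one member at a time. Each intermediate coalition can be destroyed by defaults before the next member arrives. We compute the cost of this route and construct a supermartingale showing that no other route is cheaper.

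*Outline.* Section II discusses earlier work. Section III describes the game, and Section IV the algorithm and the barriers. Section V states the main results. Section VI applies them to remedies, and Section VII concludes. All proofs are in the appendices.

## II. Related Literature

Our starting point is Proposition 2 of AKLP. Its mechanism is the hot stove effect of Denrell and March (2001), studied further by Denrell (2007). Sarin and Vahid (1999) show that a greedy learner who puts a constant weight on new payoffs converges to the maxmin action. Haupt and Narayanan (2024) prove that ε-greedy with sample averages favors a safe action over symmetric risky ones with the same mean. Lamberton, Pagès and Tarrès (2004) relate step sizes to trapping for a different bandit algorithm. Apart from AKLP, these papers concern one decision maker. Here the mean of the risky action depends on how many others choose it.

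A second literature selects equilibria by comparing rare transitions, following Kandori, Mailath and Rob (1993) and Young (1993). Dolgopolov (2024) and Xu and Zhao (2026) apply this method to two Q-learners with deterministic payoffs and a fixed learning rate. Banchio and Mantegazza (2025) instead send the learning rate to zero and study the deterministic limit. Meylahn and Schäfer (2026) propose a heuristic comparison of barriers for Q-learners in the prisoner's dilemma. Williams (2018) uses large deviations to study constant-gain fictitious play with payoff shocks. We let learning and exploration vanish together, so that rare payoff histories and rare experiments compete on one exponential scale. We are not aware of an earlier calculation of the resulting recovery barrier.

Several of our ideas are borrowed. Quasi-potentials and exponential changes of measure come from Freidlin and Wentzell (2012). The comparison of a barrier with $\alpha_t\log t$ parallels Hajek's (1988) criterion for simulated annealing. The way intermediate coalitions shorten a recovery resembles the step-by-step evolution of Ellison (2000).

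## III. Theoretical Framework

We use the redemption game of AKLP, which builds on Chen, Goldstein and Jiang (2010). A fund has $N$ investors, of whom $A\ge2$ are active. The payoff from redeeming is normalized to one. If $j$ active investors stay, each of them receives $Zb_j$. The variable $Z$ is common to all. It equals one with probability $\theta\in(0,1)$ and zero (default) otherwise. With return $R>1$, illiquidity $\lambda>0$ and $A\le N/(1+\lambda)$,

$$b_j=R\,\frac{N-(A-j)(1+\lambda)}{N-(A-j)},\qquad j=1,\dots,A. \tag{2}$$

Except for the large-fund limit, we use only that $0<b_1<\dots<b_A=R$. We set $b_0=0$.

Staying is efficient when $\theta>\underline\theta=1/R$ and strictly dominant when $\theta>\overline\theta=1/b_1$. Between these bounds, all-stay and all-redeem are both equilibria. As in AKLP's proof, $\theta$ is held fixed.

## IV. Learning Design

### A. Q-learning

The game is played at dates $t=0,1,\dots$ with independent shocks $Z_t$. Investor $i$ holds a Q-value $q_{i,t}\in[0,R]$ for staying and $r_{i,t}\in(0,1]$ for redeeming. She is an *optimist* if $q_{i,t}>r_{i,t}$. The greedy action is to stay for an optimist and to redeem for anyone else.

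With probability $\varepsilon_t$, independently of everything else, she picks an action uniformly at random. Otherwise she acts greedily. Only the value of the chosen action is updated. If $K_t$ investors stay,

$$q_{i,t+1}=(1-\alpha_t)q_{i,t}+\alpha_tZ_tb_{K_t}\ \text{ for stayers},\qquad r_{i,t+1}=(1-\alpha_t)r_{i,t}+\alpha_t\ \text{ for redeemers}. \tag{3}$$

**Assumption 1:** *The rates $\alpha_t\in(0,1)$ are nonincreasing and $\alpha_{2t}/\alpha_t\to1$. The rates $\varepsilon_t\in(0,1]$ tend to zero. The limits in (1) exist, with $c>0$. If $c<\infty$, then $r_{i,0}=1$ for all $i$.*

The assumption covers the following schedules, among others:

- a constant learning rate with any $\varepsilon_t\to0$, for which $c=\kappa=\infty$;
- $\alpha_t\sim c/\log t$ with $\varepsilon_t\sim t^{-g}$ and $g>0$, for which $\kappa=cg$;
- $\alpha_t\sim(\log t)^{-1/2}$ with $\varepsilon_t\sim1/\log t$, for which $c=\infty$ and $\kappa=0$.

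We say that *redemption prevails* if the share of dates before $T$ at which all active investors redeem tends to one as $T\to\infty$. *Staying prevails* is defined in the same way.

### B. Barriers

Let $\Lambda(u)=\log(1-\theta+\theta e^u)$ and $Y(u)=\Lambda(u)/u=\int_0^1\Lambda'(su)\,ds$. The function $Y$ is smooth, has positive derivative, and maps $\mathbb R$ onto $(0,1)$ with $Y(0)=\theta$. Write $\ell$ for its inverse and define

$$V(x)=\int_\theta^x\ell(y)\,dy\quad(0<x<1),\qquad V(x)=\infty\quad(x\ge1). \tag{4}$$

Then $V(x)>0$ for $x\ne\theta$. Also $V(x)\to\infty$ as $x\uparrow1$, because $(1-y)\ell(y)\to\log(1/\theta)$ as $y\uparrow1$. The number $V(x)$ measures how hard it is for a moving average of the shocks to travel from $\theta$ to $x$. Set

$$I_j=\begin{cases}V(1/b_j)&\text{if }\theta b_j>1,\\0&\text{otherwise,}\end{cases}\qquad J=\begin{cases}V(1/b_1)&\text{if }\theta b_1<1,\\0&\text{otherwise.}\end{cases} \tag{5}$$

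Thus $I_j$ is the cost of the bad luck that breaks up a coalition of $j$ stayers, and $0=I_0\le I_1\le\dots\le I_A$. The *collapse barrier* is $I=I_A$. The number $J$ is the cost of the good luck that brings a lone experimenter to indifference.

For $\kappa<\infty$ let

$$k^-=\#\{0\le j<A: I_j<\kappa\text{ or }\theta b_j<1\},\qquad k^+=\#\{0\le j<A:I_j\le\kappa\}.$$

The lower and upper *recovery barriers* are

$$\Gamma^\pm(\kappa)=\sum_{j=0}^{k^\pm-1}\,(J+\kappa-I_j),\qquad \Gamma^\pm(\infty)=\infty. \tag{6}$$

They coincide for all but at most $A-1$ values of $\kappa$, and for all $\kappa$ when $\theta\ge\overline\theta$. When they coincide we write $\Gamma(\kappa)$.

The intuition for (6) is as follows. A coalition of size $j$ lasts about $e^{I_j/\alpha}$ dates, while an experiment arrives about once in $e^{\kappa/\alpha}$ dates. If $I_j<\kappa$, meeting even one experimenter costs $\kappa-I_j$. One experiment barely moves a Q-value, so the newcomer must already be almost indifferent, which costs $J$. Once $I_j>\kappa$, the coalition lasts long enough for everyone else to learn that staying pays.

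## V. Main results: When the hot stove effect prevails

**Proposition 1:** *Let $\theta\in(0,1)$ and let Assumption 1 hold.*

1. *If $I<\min\{c,\Gamma^-(\kappa)\}$, redemption prevails almost surely. If in addition $\sum_t\varepsilon_t<\infty$, then almost surely all investors redeem forever from some date on.*
2. *If $\Gamma^+(\kappa)<\min\{c,I\}$, staying prevails almost surely.*
3. *If $c<I$, staying prevails with positive probability. If $c<\Gamma^-(\kappa)$, redemption prevails with positive probability.*

*In particular, redemption prevails with probability one if $I<\min\{c,\Gamma^-(\kappa)\}$, and with probability less than one if $I>\min\{c,\Gamma^+(\kappa)\}$.*

Since $I$ is finite, part 1 with $\alpha_t=\alpha$ and $\varepsilon_t=\beta^t$ gives Proposition 2 of AKLP. It also shows that, with a constant learning rate, redemption prevails however slowly exploration vanishes. It further covers schedules under which the learning rate tends to zero and each action is tried infinitely often.

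The barriers also describe algorithms whose parameters are small but constant.

**Proposition 2:** *Let $\alpha_t\equiv\alpha$ and $\varepsilon_t\equiv\varepsilon$ be positive. Let both tend to zero, with $\alpha\log(1/\varepsilon)\to\kappa\in[0,\infty]$.*

1. *If $I<\Gamma^-(\kappa)$, the lower limit of the share of all-redeem dates is almost surely at least $1-o(1)$, from any initial Q-values. If $\Gamma^+(\kappa)<I$, the same holds for all-stay dates.*
2. *Let $\theta>\underline\theta$ and $r_{i,0}=1$. Starting from $q_{i,0}=\theta R$, the first date $T$ with no optimist satisfies $\alpha\log T\to I$ in probability. Starting from $q_{i,0}=\min\{\theta b_1,1\}$, the first date $T'$ with $A$ optimists satisfies $\alpha\log T'\to\Gamma(\kappa)$ in probability, provided $\Gamma^-(\kappa)=\Gamma^+(\kappa)$.*

AKLP read their result as a learning bias in which strategic considerations matter little. The barriers show where this reading applies. The collapse barrier depends only on $\theta$ and $R$. Illiquidity and the number of investors enter through the recovery barrier, which is infinite under their design.

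## VI. Treatments

### A. Slower learning

Suppose Assumption 1 holds and exploration is summable. Then $\kappa\ge c$, so $\Gamma^-(\kappa)\ge c$. By Proposition 1, permanent redemption has probability one if $c>I$ and probability less than one if $c<I$. For $\theta>\underline\theta$, the critical learning rate is therefore $I/\log t$. Going below it leaves the risk of a run in place whenever $c<\Gamma^-(\kappa)$.

### B. More exploration

Define $\kappa^*=\sup\{\kappa\ge0:\Gamma^+(\kappa)<I\}$, with $\sup\emptyset=0$.

**Proposition 3:** *Let Assumption 1 hold with $c>I$. Then staying prevails almost surely if $\kappa<\kappa^*$, and redemption prevails almost surely if $\kappa>\kappa^*$. If $\theta\ge\overline\theta$, then $\kappa^*$ is the unique solution of*

$$\sum_{j=0}^{A-1}(\kappa^*-I_j)^+=I. \tag{7}$$

*Now fix $\theta$, $R$ and $\lambda$, and let $N\to\infty$ in (2) with $A/N\to s\in(0,1/(1+\lambda))$. Put $b_*=R(1-s(1+\lambda))/(1-s)$.*

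1. *If $\theta b_*<1$, there is $N_0$ such that for $N\ge N_0$ redemption prevails almost surely under every schedule satisfying Assumption 1 with $c>I$.*
2. *If $\theta b_*>1$, then $\kappa^*\to V(1/b_*)$, and $0<V(1/b_*)<I$.*

In a large fund with $c>I$, vanishing exploration can thus restore efficiency where staying is strictly dominant. It cannot do so at any interior point of the region with multiple equilibria.

As a numerical illustration, take the AKLP parameters $N=50$, $A=30$, $R=2$ and $\lambda=0.25$. At $\theta=0.8$ we have $I\approx0.44$ and $\kappa^*\approx0.11$. When $\kappa=0$ and $c=\infty$, the outcome switches from redemption to staying between $\theta=0.68$ and $\theta=0.69$. The efficient cutoff is $0.5$.

## VII. Conclusions

Under Assumption 1, and away from ties, the long-run behavior of Q-learning investors is settled by comparing $I$, $\Gamma(\kappa)$ and $c$. Default risk determines how long a fund survives, and the payoffs of partial coalitions determine how long a run lasts. The design quantities that matter are $\alpha_t\log t$ and $\alpha_t\log(1/\varepsilon_t)$, so the two rates should be assessed together.

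We have not resolved ties, or the exceptional values of $\kappa$ at which a comparison falls between $\Gamma^-$ and $\Gamma^+$. The analysis also leaves out learning rates that are $o(1/\log t)$, exploration that does not vanish, and default shocks that differ across investors.

## REFERENCES

Anand, Kartik, Sophia Kazinnik, Agnese Leonello, and Ettore Panetti, 2026, Ex machina: Financial stability in the age of AI, Working paper.

Banchio, Martino, and Giacomo Mantegazza, 2025, Artificial intelligence and spontaneous collusion, arXiv:2202.05946.

Chen, Qi, Itay Goldstein, and Wei Jiang, 2010, Payoff complementarities and financial fragility: Evidence from mutual fund outflows, *Journal of Financial Economics* 97, 239–262.

Denrell, Jerker, 2007, Adaptive learning and risk taking, *Psychological Review* 114, 177–187.

Denrell, Jerker, and James G. March, 2001, Adaptation as information restriction: The hot stove effect, *Organization Science* 12, 523–538.

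Dolgopolov, Arthur, 2024, Reinforcement learning in a prisoner's dilemma, *Games and Economic Behavior* 144, 84–103.

Ellison, Glenn, 2000, Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution, *Review of Economic Studies* 67, 17–45.

Freidlin, Mark I., and Alexander D. Wentzell, 2012, *Random Perturbations of Dynamical Systems*, third edition (Springer).

Hajek, Bruce, 1988, Cooling schedules for optimal annealing, *Mathematics of Operations Research* 13, 311–329.

Haupt, Andreas, and Aroon Narayanan, 2024, Risk preferences of learning algorithms, arXiv:2205.04619.

Kandori, Michihiro, George J. Mailath, and Rafael Rob, 1993, Learning, mutation, and long run equilibria in games, *Econometrica* 61, 29–56.

Lamberton, Damien, Gilles Pagès, and Pierre Tarrès, 2004, When can the two-armed bandit algorithm be trusted?, *Annals of Applied Probability* 14, 1424–1454.

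Meylahn, Janusz M., and Maximilian Schäfer, 2026, Equilibrium stability as a driver of cooperation among Q-learners, arXiv:2607.13607.

Sarin, Rajiv, and Farshid Vahid, 1999, Payoff assessments without probabilities: A simple dynamic model of choice, *Games and Economic Behavior* 28, 294–309.

Williams, Noah, 2018, Stochastic stability in discounted stochastic fictitious play, Working paper, University of Wisconsin–Madison.

Xu, Zhang, and Wei Zhao, 2026, Memoryless algorithmic collusion: Sure to fail, slow to fall, arXiv:2409.01147.

Young, H. Peyton, 1993, The evolution of conventions, *Econometrica* 61, 57–84.

## Appendix A. Transition estimates

*Terminology.* An investor *deviates* if she takes the non-greedy action. Deviations are independent across investors and dates, have probability $\varepsilon_t/2$, and are independent of the shocks. A date is *quiet* if nobody deviates. The *quiet dynamics* is the process with no deviations. A state is *at rest* if it has no optimist.

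Since $r_{i,t}$ never falls, the number of optimists rises at any date by at most the number of deviators. In particular, a quiet date keeps a rest state at rest and leaves every $q_i$ unchanged. For $\rho>0$ define

$$D_\rho=\{\text{rest states with }q_i\le\theta b_1+\rho\text{ for all }i\},\qquad S_\rho=\{q_i\ge1+\rho\text{ for all }i\}.$$

If $\theta b_1\ge1$, every rest state lies in $D_\rho$.

*Regularity.* A schedule and an initial state are *regular* at scale $\alpha$ with tolerance $\delta$ if, for all $t$ and $i$,

$$\alpha\le\delta,\qquad|\alpha_t/\alpha-1|\le\delta,\qquad0\le\varepsilon_t\le\delta,\qquad r_{i,0}\ge1-\alpha^2.$$

For a fixed $\kappa<\infty$, they are *$\kappa$-regular* if also $|\alpha\log(1/\varepsilon_t)-\kappa|\le\delta$ for all $t$. Both properties survive a shift of time, so the estimates below can be applied at stopping times.

Except for Lemma 3, all statements assume regularity, with $\delta$ small enough in terms of the other fixed constants. The symbol $o(1)$ is uniform as $\delta\to0$. The letters $C$ and $\gamma$ denote positive constants that do not depend on $\alpha$ or $\delta$ and may change between lines. We write $\bar\varepsilon=\sup_t\varepsilon_t$, and $\mathbb E_t$ for expectation given the history before play at date $t$.

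*Test functions.* Fix $b>0$, $x\in(0,1)\setminus\{\theta\}$ and $\eta\in(0,1)$. Let $\pi$ be the projection onto the closed interval between $\theta$ and $x$, and put

$$U_{b,x}(q)=(1-\eta)\int_\theta^{q/b}\ell(\pi(y))\,dy.$$

This function is nonnegative and monotone, and it has a Lipschitz derivative. It is positive on the side of $\theta b$ that contains $bx$ and zero on the other side. It equals $(1-\eta)V(x)$ at $bx$ and is affine beyond $bx$.

Write $U=U_{b,x}$, $q'=q+\alpha_t(Zb-q)$, $y=q/b$ and $u=(1-\eta)\ell(\pi(y))$. Taylor's formula gives, uniformly for $q\in[0,R]$,

$$m(q):=\mathbb E\,e^{(U(q')-U(q))/\alpha}=e^{u(Y(u)-y)}+o(1).$$

If $U(q)=0$, then $u=0$. Otherwise $Y(u)$ lies strictly between $\theta$ and $\pi(y)$, so $u(Y(u)-y)<0$. By compactness, for each $\zeta>0$ there is $\gamma>0$ such that

$$m(q)\le1+o(1)\ \text{ for all }q,\qquad m(q)\le1-\gamma\ \text{ if }U(q)\ge\zeta. \tag{A1}$$

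### A. Collapse

**Lemma 1:** *Fix $x\in(0,1)$ and $\eta>0$. Let $L$ be any sufficiently large constant and $n=\lceil L/\alpha\rceil$. There is a set $G_x\subset\{0,1\}^n$, of probability at least $e^{-(V(x)+\eta)/\alpha}$ under independent Bernoulli($\theta$) draws, with the following property. For $z\in G_x$, $y_0\in[0,R/b_1]$ and any gains with $|a_l/\alpha-1|\le\delta$, the sequence $y_{l+1}=y_l+a_l(z_l-y_l)$ satisfies*

$$|y_n-x|\le\eta,\qquad\max_{l\le n}y_l\le\max\{y_0,\theta,x\}+\eta.$$

**Proof.** Let $u(s)=\ell(x)e^{s-L}$, $f=Y\circ u$ and $p=\Lambda'\circ u$. Since $uY'(u)=\Lambda'(u)-Y(u)$, we have $f'=p-f$. On $[0,L]$ the function $f$ is monotone, lies between $\theta$ and $x$, and ends at $x$. Moreover,

$$\int_0^L\big(up-\Lambda(u)\big)\,ds=\int_0^L\ell(f)f'\,ds\le V(x).$$

Let $\mathbb P^*$ make the $z_l$ independent with means $p(\alpha l)$. Its log-likelihood ratio against the original law is $\mathcal L=\sum_{l<n}[u(\alpha l)z_l-\Lambda(u(\alpha l))]$. Under $\mathbb P^*$, the variable $\alpha\mathcal L$ has mean at most $V(x)+o(1)$ and variance $O(\alpha)$. Let $G_x$ be the event that

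$$\alpha\mathcal L\le V(x)+\eta/2\qquad\text{and}\qquad\max_{m\le n}\Big|\alpha\sum_{l<m}(z_l-p(\alpha l))\Big|\le\alpha^{1/3}.$$

The inequalities of Chebyshev and Kolmogorov give $\mathbb P^*(G_x)\ge1/2$. Changing measure back gives the probability bound.

On $G_x$ we have $y_m=y_0+\alpha\sum_{l<m}(p(\alpha l)-y_l)+o(1)$ for all $m\le n$. The discrete Gronwall inequality then yields, uniformly,

$$y_l=f(\alpha l)+e^{-\alpha l}(y_0-f(0))+o(1).$$

Take $L$ so large that $|f-\theta|\le\eta/4$ on $[0,L/2]$ and $e^{-L/2}R/b_1\le\eta/4$. For $\alpha l\ge L/2$, the main term is within $\eta/4$ of $f(\alpha l)$. For $\alpha l\le L/2$, it is within $\eta/4$ of a convex combination of $y_0$ and $f(0)$. Both claims follow. □

**Lemma 2:** *Fix $1\le j\le A$ and $\eta>0$. There is $L$ such that, from any state with at most $j$ optimists, the quiet dynamics comes to rest within $\lceil L/\alpha\rceil$ dates with probability at least $e^{-(I_j+\eta)/\alpha}$. Its expected time to rest is at most $e^{(I_j+\eta)/\alpha}$.*

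**Proof.** Choose $x\in(0,1)$ with $b_jx<1$ and $V(x)\le I_j+\eta/2$. One may take $x=\theta$ if $\theta b_j<1$, and $x$ slightly below $1/b_j$ otherwise. Let $y_t$ be the moving average of the shocks with gains $\alpha_t$ and $y_0=R/b_j$. As long as investor $i$ remains an optimist, $q_{i,t}\le b_jy_t$.

Apply Lemma 1 with a tolerance $\eta'\le\eta/2$ such that $b_j(x+\eta')<1$. On $G_x$ we have $b_jy_n<1-\alpha^2$, so no optimist remains. For the expectation, use this bound with $\eta/2$ on successive blocks of dates. □

**Lemma 3:** *Take any schedule. Suppose that the expected time to rest under the quiet dynamics is at most $\bar T\ge1$, from every date and every attainable state with at most $j$ optimists. Let $\sigma$ be the first date with more than $j$ optimists. Then the expected number of dates $t<n\wedge\sigma$ at which somebody stays is at most $2\bar T(1+An\bar\varepsilon)$.*

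**Proof.** If somebody stays, then either the date is not quiet or the state is not at rest. The expected number of non-quiet dates is at most $An\bar\varepsilon$.

Call $s$ a start if $s=0$ or date $s-1$ is not quiet. From one start until just before the next, the state follows the quiet dynamics, for which rest is absorbing. Each start $s<n\wedge\sigma$ therefore accounts for at most $\bar T$ non-rest dates in conditional expectation. Summing over starts gives the bound. □

**Lemma 4:** *Let $\theta b_j>1$, $0<\rho<\theta b_j-1$ and $0<a<I_j$. Suppose that the members of a coalition of $j$ investors start with $q_i\ge1+\rho$.*

*(a) Let $\alpha^{-2}\le n\le2e^{a/\alpha}$. With probability at least $1-e^{-\gamma/\alpha}$, every member has $q_{i,t}>1$ for all $t\le n$ and $q_{i,n}\ge1+\rho$.*

*(b) Assume $\kappa$-regularity with $\kappa<a$. With probability $1-o(1)$, all $A$ investors are optimists at date $n=\lceil e^{a/\alpha}\rceil$.*

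**Proof.** Take $U=U_{b_j,1/b_j}$, which is nonincreasing. Choose $\eta$ so small that $U(1)>a+2\eta$ and $U(1+\rho)>2\eta$. Let $G_{i,t}=e^{U(q_{i,t})/\alpha}$, and let $\tau$ be the first date at which some member has $q_i\le1$.

Suppose that $t<\tau$ and that investor $i$, member or not, stays. With conditional probability at least $1-A\delta$ nobody else deviates, and then her payoff is at least $Z_tb_j$. In all cases $G_i$ changes by a bounded factor. Let $p_{i,t}$ be the conditional probability that she stays. Applying (A1) with $\zeta=\eta$ gives

$$\mathbb E_tG_{i,t+1}\le(1-\gamma p_{i,t})G_{i,t}+Ce^{\eta/\alpha}\qquad\text{on }\{t<\tau\}. \tag{A2}$$

Summing over members and stopping at $\tau\wedge n$, we obtain

$$\mathbb P(\tau\le n)\le A\big(e^{U(1+\rho)/\alpha}+Cne^{\eta/\alpha}\big)e^{-U(1)/\alpha}\le e^{-\gamma/\alpha}.$$

If $p_{i,t}\ge p>0$ before $\tau$, iterating (A2) also gives

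$$\mathbb E[G_{i,n};\tau>n]\le(1-\gamma p)^ne^{U(0)/\alpha}+Ce^{\eta/\alpha}/p.$$

For a member take $p=1/2$. The right side is at most $Ce^{\eta/\alpha}$, and Markov's inequality at level $e^{U(1+\rho)/\alpha}$ proves (a).

For an arbitrary investor take $p=\inf_t\varepsilon_t/2$. Under the hypotheses of (b), the right side is at most $e^{(\kappa+2\eta)/\alpha}$. Markov's inequality at level $e^{U(1)/\alpha}$ proves (b). □

### B. The lower bound for recovery

In the rest of this appendix we assume $\kappa$-regularity unless stated otherwise. By (5) and (6), $\Gamma^-(\kappa)=\kappa$ if $k^-=1$, and $\Gamma^-(\kappa)>\kappa$ if $k^-\ge2$.

**Lemma 5:** *Suppose $k=k^-\ge2$, and let $\sigma$ be the first date with at least $k$ optimists.*

*(a) If $\kappa<a<\Gamma^-(\kappa)$, there is $\rho>0$ such that $\mathbb P(\sigma\le2e^{a/\alpha})\le e^{-\gamma/\alpha}$ from every state in $D_\rho$.*

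*(b) If $0<\kappa<a<\sum_{j<k}(\kappa-I_j)$, the same bound holds from every rest state.*

*(c) Let $a>I_{k-1}$ and $n=\lceil e^{a/\alpha}\rceil$. From any state, the expected number of dates $t<n\wedge\sigma$ at which somebody stays is $o(n)$.*

**Proof.** For (a) and (b) we construct a function $F=\Phi H$ whose drift before $\sigma$ is nonpositive outside a base set. The factor $\Phi$ accounts for overoptimism and the factor $H$ for the formation of a coalition.

*Step 1: the first factor.* In (b), and in (a) when $J=0$, put $\Phi=1$ and $J'=0$, and let the base set consist of all rest states.

Otherwise choose a finite $J'\in(0,J)$ with $a<kJ'+\sum_{j<k}(\kappa-I_j)$. Choose $x\in(\theta,\min\{1,1/b_1\})$ with $V(x)>J'$. Take $U=U_{b_1,x}$, with $\eta$ small enough that $U(b_1x)>J'$. Let $\widetilde U$ equal $U$ up to $1-\alpha^2$ and continue from there with slope $s$. If $\kappa>0$, set $s=0$. If $\kappa=0$, let $s\in(0,U'(1))$ be a small constant, chosen in Step 2. Put

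$$\Phi=\exp\Big(\sum_i\widetilde U(q_i)/\alpha\Big).$$

The base set is $D_\rho$, where $\rho>0$ satisfies $U(\theta b_1+\rho)\le\eta/A$.

In all cases $\Phi$ changes by a bounded factor at each date. It is at most $e^{\eta/\alpha}$ on the base set and at least $e^{kJ'/\alpha}$ at date $\sigma$. When $\widetilde U$ is used, $\widetilde U\le U$ everywhere and $\widetilde U\ge U-C\alpha^2$ on $[0,1]$. Hence (A1) holds for $\widetilde U$ when a non-optimist stays alone.

*Step 2: states with $1\le j<k$ optimists, when $\kappa=0$.* Here $\theta b_j<1$ for all $j<k$, so $J>0$. Put $H=1$ and $h_k=1$. The function $\widetilde U$ is concave on $[b_1x,R]$ and has slope $s$ at the Q-value of any optimist. On a quiet date, therefore,

$$\mathbb E_t[\Phi_{t+1}/\Phi_t\mid\text{quiet}]\le\mathbb E\,e^{sj(Zb_j-1)}+o(1).$$

For small $s$ this is at most $1-\gamma$ for every $1\le j<k$. A non-quiet date has probability at most $A\delta$, so the drift of $F$ is negative.

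*Step 3: states with $1\le j<k$ optimists, when $\kappa>0$.* Take $\eta<\kappa-I_{k-1}$ and put $\bar T_j=e^{(I_j+\eta)/\alpha}$. Define

$$h_0=h_1=1,\qquad h_{j+1}=\frac{\alpha^2}{\bar\varepsilon\,\bar T_j}\,h_j\quad(1\le j<k),\qquad h_j=h_k\quad(j>k).$$

Then $h_{j+1}\ge2h_j$ for $1\le j<k$, and $1\le h_{j+1}/h_j\le\alpha^2/\bar\varepsilon$ for all $j$.

Let $T_t$ be the expected time to rest under the quiet dynamics, starting from the current state at date $t$. By Lemma 2, $T_t\le\bar T_j$ when there are at most $j$ optimists. If there are exactly $j$ optimists, set

$$H_t=h_j(1+\alpha T_t/\bar T_j)\ \text{ for }1\le j<k,\qquad H_t=h_j\ \text{ otherwise.}$$

Thus $h_j\le H_t\le(1+\alpha)h_j$.

Now start from $1\le j<k$ optimists. On a quiet date $\Phi$ cannot rise, because $\widetilde U$ is already maximal for optimists. We also have $H_{t+1}\le h_j(1+\alpha T_{t+1}/\bar T_j)$. This is an equality if $j$ optimists remain, and if fewer remain then $H_{t+1}\le h_j$. Since $\mathbb E_t[T_{t+1}\mid\text{quiet}]=T_t-1$,

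$$\mathbb E_t[F_{t+1}\mid\text{quiet}]\le F_t-\alpha\Phi_th_j/\bar T_j.$$

Exactly $m\ge1$ investors deviate with probability at most $(A\bar\varepsilon)^m$, and in that case $F_{t+1}\le C\Phi_th_{j+m}$. Non-quiet dates thus add to the drift at most

$$C\Phi_t\sum_{m=1}^A(A\bar\varepsilon)^mh_{j+1}(\alpha^2/\bar\varepsilon)^{m-1}\le C\Phi_t\bar\varepsilon h_{j+1}=C\alpha^2\Phi_th_j/\bar T_j.$$

The date is quiet with probability at least $1/2$, so the total drift is negative.

*Step 4: rest states.* A quiet date leaves $F$ unchanged. Dates with two or more deviators contribute $o(1)\varepsilon_t\Phi_t$ to the drift. This is immediate when $\kappa=0$. When $\kappa>0$ it follows from $h_m\le(\alpha^2/\bar\varepsilon)^{m-1}$.

Each investor deviates alone with the same probability, which lies in $[\varepsilon_t/4,\varepsilon_t/2]$. After such a date $H\le1+\alpha$. By (A1), a lone deviation multiplies $F$ by at most $1+o(1)$ in expectation.

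Outside the base set, some investor has $U(q_i)\ge U(\theta b_1+\rho)>0$. For her the factor is at most $1-\gamma$, so the drift is negative. On the base set the drift is at most $C\bar\varepsilon e^{\eta/\alpha}$.

*Step 5: optional stopping.* Starting from the base set, Steps 1–4 give

$$\mathbb P(\sigma\le n)\le\frac{(1+Cn\bar\varepsilon)\,e^{\eta/\alpha}}{h_k\,e^{kJ'/\alpha}}.$$

For $n\le2e^{a/\alpha}$, the logarithm of the right side, multiplied by $\alpha$, is at most

$$a-kJ'-\sum_{j=0}^{k-1}(\kappa-I_j)+k\eta+o(1).$$

This is negative if $\eta$ was chosen small enough, which proves (a) and (b).

*Step 6: proof of (c).* If $\kappa>0$, apply Lemmas 2 and 3 with $j=k-1$ and $I_{k-1}+\eta<\min\{a,\kappa\}$.

If $\kappa=0$, consider $\sum_iq_i\in[0,AR]$. On a quiet date with $1\le j<k$ optimists, its expected change is at most $\alpha_tj(\theta b_j-1+\alpha^2)\le-\gamma\alpha$. On a quiet date at rest it does not change. Non-quiet dates add at most $C\alpha\delta$ to its drift. The expected number of non-rest dates before $n\wedge\sigma$ is therefore at most $C(1/\alpha+\delta n)=o(n)$. The expected number of non-quiet dates is also $o(n)$. □

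### C. The upper bound for recovery

We say that a set is *reached at cost $v$* from a class of states if the following holds for every $\eta>0$ and all small $\delta$. From each state in the class, the process enters the set within $e^{(\kappa+\eta)/\alpha}$ dates with probability at least $e^{-(v+\eta)/\alpha}$. Costs add along a chain of sets. A set that is reached at every cost above $v$ is reached at cost $v$.

We will prescribe what happens at the next $O(1/\alpha)$ non-quiet dates. By Markov's inequality, these dates occur within $e^{(\kappa+\eta)/\alpha}$ periods with probability $1-o(1)$. Given the set of non-quiet dates, the sets of deviators at those dates are independent of one another and of the shocks. Each is a singleton with probability at least $1-A\delta$, and is then uniformly distributed. Prescribing both a lone deviator and the shock at $O(\zeta/\alpha)$ successive non-quiet dates therefore costs $O(\zeta)$. This remains true when the prescription depends on the current state.

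**Lemma 6:** *(a) Let $\theta b_1<1$, $x\in[\theta,\min\{1,1/b_1\})$, $m\le A$ and $\zeta>0$. From rest, the set of rest states with $|q_i-b_1x|\le\zeta$ for all $i\le m$ is reached at cost $mV(x)$.*

*(b) Let $1\le j\le A$ and $a>I_j$. From any state, with probability at least $1-e^{-1/\alpha}$, the process reaches within $e^{a/\alpha}$ dates either a rest state or a state with more than $j$ optimists. This requires only regularity. Under $\kappa$-regularity, if also $a>\kappa$, "a rest state" may be replaced by "$D_\rho$" for any fixed $\rho>0$.*

**Proof.** (a) Fix a small $\xi>0$. First prescribe $\lceil\xi/\alpha\rceil$ lone deviations by each investor, all met by default. This costs $O(\xi)$ and leads to a rest state with every $q_i\le e^{-\xi/2}$.

Choose $\eta'\in(0,\xi)$ with $b_1\eta'\le\zeta$ and $\max\{e^{-\xi/2},b_1x\}+b_1\eta'<1$. Take $G_x$ and $G_\theta$ from Lemma 1, with tolerance $\eta'$ and a common length $n$. Require the next $An$ non-quiet dates to be lone deviations, $n$ by each investor, in any order. Equal counts are the mode of the uniform multinomial law, so this has probability at least

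$$(1-A\delta)^{An}(An+1)^{-A}=e^{-o(1)/\alpha}.$$

Given the dates and their order, different investors see independent strings of shocks. Require the string of investor $i$ to lie in $G_x$ if $i\le m$ and in $G_\theta$ otherwise. This has probability at least $e^{-(mV(x)+A\eta')/\alpha}$.

Apply Lemma 1 to $q_i/b_1$. By induction over dates, every $q_i$ remains below $1-\alpha^2$, so the state remains at rest and each deviator receives $Zb_1$. The final state lies in the target set. The total cost is $mV(x)+O(\xi)$, and $\xi$ is arbitrary.

(b) A block of $\lceil L/\alpha\rceil$ dates is entirely quiet with probability $e^{-o(1)/\alpha}$. By Lemma 2, a block that starts with at most $j$ optimists therefore ends at rest with probability at least $e^{-(I_j+2\eta)/\alpha}$. Repeating over blocks, with $I_j+2\eta<a$, gives a failure probability of at most $\exp(-e^{\gamma/\alpha})$.

From rest, $D_\rho$ is reached at cost zero. This is trivial if $\theta b_1\ge1$, and otherwise follows from (a) with $x=\theta$ and $m=A$. Hence a round of $e^{(\max\{I_j,\kappa\}+\eta)/\alpha}$ dates reaches $D_\rho$, or more than $j$ optimists, with probability at least $e^{-\eta/\alpha}$. Repeat over rounds, with $\max\{I_j,\kappa\}+2\eta<a$. □

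**Lemma 7:** *Let $\theta R>1$ and $\Gamma^+(\kappa)<a<\infty$. There is $\rho\in(0,\theta R-1)$ such that, from any state, $S_\rho$ is reached within $e^{a/\alpha}$ dates with probability $1-o(1)$.*

**Proof.** Let $k=k^+$. Since $J<\infty$, we have $b_1>1$.

We use the following *boost*. Suppose there are at least $j$ optimists and $\theta b_j>1$. Then $\lceil\zeta/\alpha\rceil$ quiet dates without default lift the value $q_i$ of each optimist to at least $b_j-(b_j-1)e^{-\zeta}-o(1)$. This exceeds $1+\rho$ for some $\rho=\rho(\zeta)\in(0,\theta b_j-1)$. The boost costs $O(\zeta)$ and leaves the other values $q_i$ unchanged.

*Step 1: from fewer than $k$ optimists, rest is reached at cost zero using quiet dates only.* Take $M=\lceil e^{(\kappa-\eta)/\alpha}\rceil$ blocks of the length given by Lemma 2. Since $M\bar\varepsilon=o(1)$, all their dates are quiet with probability $e^{-o(1)/\alpha}$. Since $I_{k-1}\le\kappa$, the quiet dynamics comes to rest during these blocks with probability at least

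$$\tfrac12\min\{1,Me^{-(\kappa+\eta)/\alpha}\}\ge\tfrac12e^{-2\eta/\alpha}.$$

*Step 2: approaching indifference costs $kJ$.* Fix a small $\zeta>0$. We claim that from any state, at cost $kJ$, the process reaches either a state with at least $k$ optimists or a rest state with $q_1,\dots,q_k\ge1-\zeta$. If $\theta b_1<1$, this follows from Step 1 and Lemma 6(a), with $x$ just below $1/b_1$.

Suppose instead that $\theta b_1\ge1$, and put $W(q)=((1-\zeta/2-q)^+)^2$. For an optimist, $W$ vanishes both now and at the next date. A non-optimist stays with probability $\varepsilon_t/2$, and her expected payoff is then at least one. By Taylor's formula, her next value of $W$, given that she stays, has mean at most $(1-\alpha)W(q_i)+C\alpha^2$. Thus $w_t=\mathbb EW(q_{i,t})$ satisfies

$$w_{t+1}\le(1-\alpha\varepsilon_t/2)w_t+C\alpha^2\varepsilon_t.$$

It follows that $w_n\le\prod_{t<n}(1-\alpha\varepsilon_t/2)+C\alpha=o(1)$ for $n=\lfloor e^{(\kappa+\eta)/\alpha}\rfloor$. At that date all $q_i\ge1-\zeta$ with probability $1-o(1)$.

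If there are then fewer than $k$ optimists, apply Step 1. Quiet dates preserve the inequalities $q_i\ge1-\zeta$, because only optimists update $q_i$ and they remain above $1-C\alpha$ after the update. This proves the claim.

*Step 3: preparing the coalition costs $O(\zeta)$.* Start from a rest state given by Step 2. Choose $d$ with $b_1-1<d<b_2-1$, and call investor $i$ *ready* if $q_i>1-\alpha d$. In the absence of default, (3) implies three facts:

- A non-optimist who stays raises $q_i$ by at least $\alpha(b_1-1)/2$.
- If she is not ready and stays alone, her new value is at most $1-\alpha(d-b_1+1-o(1))<1-\alpha^2$. She remains a non-optimist.
- If she is ready and stays with at least one other investor, her new value is at least $1+\alpha(b_2-1-d-o(1))>1$. She becomes an optimist.

Prescribe lone deviations without default by each of the investors $2,\dots,k$, stopping for each as soon as she is ready. Then do the same for investor 1 until she becomes an optimist. This uses $O(\zeta/\alpha)$ non-quiet dates.

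*Step 4: recruiting investor $j+1$ costs $\kappa-I_j$.* Let $1\le j<k$. Suppose that the optimists are exactly $1,\dots,j$ and that $j+1,\dots,k$ are ready. A lone deviation by $j+1$ without default produces the same situation with $j+1$ in place of $j$. If $I_j=0$, require this at the next date, which costs $\kappa$.

If $I_j>0$, first apply a boost of arbitrarily small cost. Let $n=\lceil e^{(I_j-\eta)/\alpha}\rceil$ with $0<\eta<I_j$. By Lemma 4(a), the coalition survives $n$ dates of the quiet dynamics with probability at least $1/2$. Since $I_j\le\kappa$, we have $n\bar\varepsilon=o(1)$. So for each $t<n$, with probability at least $\varepsilon_t/4$, date $t$ is the first non-quiet date and $j+1$ is its only deviator. These events are disjoint and independent of the shocks. Recruitment therefore has probability at least

$$\frac{\theta}{8}\sum_{t<n}\varepsilon_t\ge e^{-(\kappa-I_j+2\eta)/\alpha}.$$

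*Step 5: from at least $k$ optimists, $A$ optimists are reached at cost zero.* If $k<A$, then $I_k>\kappa$. Apply a boost of arbitrarily small cost, followed by Lemma 4(b) with $j=k$ and a time exponent just above $\kappa$.

*Step 6: conclusion.* Since $\zeta$ is arbitrary, the set of states with $A$ optimists is reached from anywhere at cost

$$kJ+\sum_{j=1}^{k-1}(\kappa-I_j)=\Gamma^+(\kappa)-\kappa.$$

Choose $\eta$ with $\Gamma^+(\kappa)+3\eta<a$. Add a final boost of cost at most $\eta$, which fixes $\rho$. Each round of $e^{(\kappa+\eta)/\alpha}$ dates then reaches $S_\rho$ with probability at least $e^{-(\Gamma^+(\kappa)-\kappa+2\eta)/\alpha}$. Repeating over rounds proves the lemma. □

## Appendix B. Proofs of the propositions

**Proof of Proposition 1.**

*Step 1: late windows are regular.* If $c<\infty$, then $\alpha_t\to0$ and $r_{i,t}\equiv1$.

Suppose $c=\infty$ and $\kappa<\infty$. Then $\alpha_t\to0$, because $\varepsilon_t\to0$. For large $t$ we also have $\alpha_t\ge1/\log t$ and $\varepsilon_t\ge t^{-1/3}$. The events that investor $i$ explores and draws "redeem" are independent and have probabilities $\varepsilon_t/2$. Almost surely, she therefore redeems at least $\sqrt t$ times before date $t$, for all large $t$. Hence $1-r_{i,t}\le e^{-\alpha_t\sqrt t}\le\alpha_t^2$ eventually.

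Unless $c=\kappa=\infty$, it follows that almost surely the window $[t,3t]$ is eventually regular at scale $\alpha_t$, with a deterministic tolerance that tends to zero. It is $\kappa$-regular if $\kappa<\infty$. When applying a lemma on a window, we extend the schedule by freezing it at the end of the window.

*Step 2: from blocks to frequencies.* In the epoch $[2^m,2^{m+1})$ put $\alpha=\alpha_{2^m}$. Divide the epoch into blocks of a common length $n\le2^{(1-\gamma)m}$ and a negligible remainder. The choice $n=\lceil e^{a/\alpha}\rceil$ is allowed whenever $a<c$.

Suppose each block carries a variable in $[0,1]$, known at the end of the block, whose conditional mean at the start of the block is uniformly $o(1)$ as $m\to\infty$. There are at least $\lfloor2^{\gamma m}\rfloor$ blocks. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, the epoch averages of these variables tend to zero almost surely.

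To show that an outcome prevails, it thus suffices to bound by $o(1)$ the conditional expected share of other dates in a block. When regularity is needed, we assign the value zero to blocks that start with some $r_i<1-\alpha^2$. By Step 1 there are almost surely only finitely many of them.

*Step 3: part 1 when $\kappa>I$.* We first find a constant $B\in(0,\min\{c,\kappa\})$ such that, in late epochs, the expected time to rest under the quiet dynamics is at most $e^{B/\alpha}$. Unless $c=\kappa=\infty$, Lemma 2 allows any $B\in(I,\min\{c,\kappa\})$.

If $c=\kappa=\infty$, we use AKLP's argument with consecutive defaults. In late epochs $\alpha_t\ge\alpha/2$. So $K=\lceil2\log(R/\min_ir_{i,0})/\alpha\rceil$ defaults in a row bring the quiet dynamics to rest. The expected time is at most $K(1-\theta)^{-K}\le e^{B/\alpha}$ for a finite constant $B$. This does not require $\alpha$ to be small.

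Since $B<c$, there is $\gamma\in(0,1/2)$ with $e^{B/\alpha}\le2^{(1-2\gamma)m}$ for large $m$. Since $B<\kappa$ and $\varepsilon_t\to0$, we have $e^{B/\alpha}\bar\varepsilon\to0$, where $\bar\varepsilon$ is the maximum over the epoch. Apply Lemma 3 with $j=A$ and $n=\lfloor2^{(1-\gamma)m}\rfloor$. The expected share of dates in a block at which somebody stays is at most $2e^{B/\alpha}(1/n+A\bar\varepsilon)=o(1)$. By Step 2, redemption prevails almost surely.

*Step 4: part 1 when $\kappa\le I$.* Now $\Gamma^-(\kappa)>\kappa$, so $k^-\ge2$. Choose $I<a'<a<\min\{c,\Gamma^-(\kappa)\}$. Use blocks of length $n=\lceil e^{a/\alpha}\rceil$, and take $\rho$ from Lemma 5(a).

By Lemma 6(b) with $j=A$, the process enters $D_\rho$ within $e^{a'/\alpha}=o(n)$ dates, with probability $1-o(1)$. By Lemma 5(a), it then has fewer than $k^-$ optimists for the remainder of the block, with probability $1-o(1)$. By Lemma 5(c), the expected number of those dates at which somebody stays is $o(n)$. By Step 2, redemption prevails almost surely.

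For the last claim of part 1, suppose $\sum_t\varepsilon_t<\infty$. Almost surely there is a last non-quiet date. Since redemption prevails, everyone redeems at some later date. The state at that date is at rest, and it remains so forever.

*Step 5: part 2.* Here $\kappa\le\Gamma^+(\kappa)<\infty$, and $I>0$ implies $\theta R>1$. Choose $\Gamma^+(\kappa)<a'<a<\min\{c,I\}$ and use blocks of length $n=\lceil e^{a/\alpha}\rceil$.

By Lemma 7, the process enters some $S_\rho$ within $e^{a'/\alpha}=o(n)$ dates. By Lemma 4(a) with $j=A$, all investors then remain optimists until the block ends. Both statements hold with probability $1-o(1)$. When all are optimists, everyone stays on every quiet date, and the expected share of non-quiet dates is $o(1)$. By Step 2, staying prevails almost surely.

*Step 6: part 3 when $c<I$.* Fix $a\in(c,I)$ and $\rho\in(0,\theta R-1)$. For large $m$ we have $\alpha^{-2}\le2^m\le e^{a/\alpha}$. By Lemma 4(a), an epoch that starts in $S_\rho$ has $A$ optimists throughout and ends in $S_\rho$, except with probability at most $e^{-\gamma/\alpha}\le2^{-\gamma m/a}$. For large $m_0$, the sum of these bounds over $m\ge m_0$ is less than one.

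With positive probability, everyone stays and no default occurs at every date before $2^{m_0}$. Since $\sum_t\alpha_t=\infty$, this history ends in $S_\rho$ when $m_0$ is large. So with positive probability all investors are optimists from date $2^{m_0}$ on. Quiet dates have frequency one almost surely, so staying prevails with positive probability.

*Step 7: part 3 when $c<\Gamma^-(\kappa)$.* For any $\rho>0$ and all large $t_0$, the state at date $t_0$ lies in $D_\rho$ with positive probability. It suffices that everyone has stayed and met default at all earlier dates. If $\kappa>c$, exploration is summable. With positive probability nobody deviates from $t_0$ on, and the claim follows.

Suppose $\kappa\le c$. Then $\Gamma^-(\kappa)>\kappa$, so $k=k^-\ge2$. Define a set $D$ and exponents $a'<c<a$ as follows.

- If $\kappa<c$, take $a'>\kappa$ and $a<\Gamma^-(\kappa)$. Let $D=D_\rho$, with $\rho$ from Lemma 5(a).
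- If $\kappa=c$, then $I_{k-1}<c<\sum_{j<k}(\kappa-I_j)$. Take $a'>I_{k-1}$ and $a<\sum_{j<k}(\kappa-I_j)$. Let $D$ be the set of all rest states.

Suppose the state lies in $D$ at a large date $t$, and put $\alpha=\alpha_t$. Then $e^{a'/\alpha}\le t\le e^{a/\alpha}$. Apply Lemma 5(a) or 5(b) at date $t$, and Lemma 6(b) with $j=k-1$ at date $2t$. Except with probability at most $t^{-\gamma}$, there are fewer than $k$ optimists throughout $[t,3t]$ and the process visits $D$ during $[2t,3t]$.

Restart the argument at the first such visit. The starting dates at least double, so the failure probabilities sum to less than one when $t_0$ is large. With positive probability, there are thus fewer than $k$ optimists at every date after $t_0$.

Finally, use Step 2 with $n=\lceil e^{a'/\alpha}\rceil$. In each block count the dates at which somebody stays, stopping at the first date of the block with at least $k$ optimists. Since $a'>I_{k-1}$, Lemma 5(c) shows that the counted dates have frequency zero almost surely. On the event just constructed, the count is never stopped after $t_0$. Redemption therefore prevails with positive probability.

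*Step 8: the final assertion.* Its first half is part 1. If $I>\min\{c,\Gamma^+(\kappa)\}$, then either $c<I$ or $\Gamma^+(\kappa)<I\le c$. By part 3 or part 2, staying prevails with positive probability. □

**Proof of Proposition 2.** Each investor redeems infinitely often, so almost surely $r_{i,t}\ge1-\alpha^2$ eventually. From then on, the block estimates in Steps 3–5 of the preceding proof apply, with the constraints involving $c$ dropped. In Step 3, take $B\in(I,\kappa)$ from Lemma 2 and blocks of length $\lceil e^{2B/\alpha}\rceil$. In each case the conditional expected share of exceptional dates in a block is uniformly $o(1)$. The strong law for bounded martingale differences gives part 1.

For $T$, the lower bound is Lemma 4(a) and the upper bound is the first statement of Lemma 6(b), both with $j=A$.

For $T'$, the initial state lies in every $D_\rho$. If $\kappa=\infty$ or $k^-=1$, then $\Gamma^-(\kappa)=\kappa$. The lower bound then holds because leaving rest requires a deviation, so that $\mathbb P(T'\le n)\le An\varepsilon$. In the remaining case it follows from Lemma 5(a). The upper bound is needed only when $\Gamma(\kappa)<\infty$, and it follows from Lemma 7. □

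**Proof of Proposition 3.** By (6), both $\Gamma^-$ and $\Gamma^+$ are nondecreasing. If $\kappa'<\kappa$ and $\Gamma^+(\kappa')$ is finite, then $\Gamma^+(\kappa')<\Gamma^-(\kappa)$. If it is infinite, so is $\Gamma^-(\kappa)$. Hence $\Gamma^+(\kappa)<I$ for $\kappa<\kappa^*$, and $\Gamma^-(\kappa)>I$ for $\kappa>\kappa^*$. The first claim now follows from Proposition 1.

If $\theta\ge\overline\theta$, then $J=0$ and $\Gamma^\pm(\kappa)=\sum_{j<A}(\kappa-I_j)^+$. This function is continuous and increases strictly from zero to infinity, which gives (7).

In the large-fund limit, $b_j\to b_*$ for each fixed $j\ge1$, while $I$ does not depend on $N$.

If $\theta b_*<1$, then $J$ is bounded away from zero for large $N$, and the number of indices $j$ with $\theta b_j<1$ tends to infinity. So $\inf_\kappa\Gamma^-(\kappa)=\Gamma^-(0)\to\infty$, and part 1 of Proposition 1 applies once $N$ is large.

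If $\theta b_*>1$, then $J=0$ for large $N$, and $I_j\to I_*:=V(1/b_*)$ for each fixed $j\ge1$. Since $1/R<1/b_*<\theta$, we have $0<I_*<I$. For fixed $\kappa<I_*$, eventually $I_1>\kappa$, so $\Gamma(\kappa)=\kappa<I$. For fixed $\kappa>I_*$, the sum $\sum_{j<A}(\kappa-I_j)^+$ tends to infinity. Therefore $\kappa^*\to I_*$. □
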